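# On the Minimax Regret of Continuous K-Max Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $K$-Max bandit, a learner picks $K$ of $N$ independent arms in each of $T$ rounds and earns the largest of their outcomes. Under value-index feedback it sees only that outcome and the arm that produced it. For continuous outcomes, the best known regret is $\widetilde O(L^2N^{1/4}K^{5/4}T^{3/4})$, and it requires $L$-bi-Lipschitz distribution functions. We give an algorithm, `Splice-UCB`, with regret $O(\sqrt{NT}+N\log^2K)$ for arbitrary distributions on $[0,1]$. On the bi-Lipschitz class, the same algorithm and a matching lower bound show that the minimax regret is $\Theta(\min\{1,L/K\}\sqrt{NT})$ whenever $L\ge2$, $N\ge2K$ and $T\ge N\max\{1,\log^6K\}$. The main tool is an exact coupling that rearranges adaptively censored observations into an i.i.d. sample. When the winner's index is hidden, we prove an $O(N\sqrt T\log(NT))$ upper bound and an $\Omega(\sqrt{NKT})$ lower bound.

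## 1 Introduction

In combinatorial multi-armed bandits, a learner repeatedly chooses a set of arms and receives a reward determined by their outcomes. In *$K$-Max bandits*, the reward is the best outcome in the set. A seller who invites $K$ bidders to a first-price auction faces this problem. Often only the winning value and the winner's identity are recorded, which is called *value-index feedback*.

Chen et al. (2025) gave the first efficient algorithm with sublinear regret for this feedback and continuous outcomes. Their `DCK-UCB` has regret $\widetilde O(L^2N^{1/4}K^{5/4}T^{3/4})$ under a bi-Lipschitz assumption. They ask whether the rate can be improved, possibly to $T^{2/3}$, whether the assumption can be relaxed, and what lower bounds hold. We answer all three questions.

The difficulty is censoring. A losing arm reveals only an upper bound on its outcome, and the law of that bound depends on the learner's earlier observations. We use two ideas. First, we *splice* pieces of different rounds together so that, at every threshold, the learner holds a prefix of one i.i.d. sequence. Second, we analyze each threshold in expectation, with an exploration bonus that depends on the number of outcomes above it. This requires no grid and no union bound.

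**Contributions.**

**(i)** `Splice-UCB` has regret at most $129\sqrt{NT}+N\log^2K$ with no regularity assumption (Theorem 6). This also improves the best bound known under the richer semi-bandit feedback, which is $O(\sqrt{NT}\log^{3/2}(NT))$ (Hu and Ghuge, 2026).

**(ii)** On the class studied by Chen et al. (2025), the leading term improves to $O(\min\{1,L/K\}\sqrt{NT})$ without knowledge of $L$. This is optimal in $L$, $K$, $N$ and $T$ up to an absolute constant (Theorem 7).

**(iii)** Regret $\widetilde O(N\sqrt T)$ is attainable without the winner's index, a setting that Chen et al. (2025) describe as open. Hiding the index raises the minimax regret by a factor $\Omega(\sqrt K)$ (Theorem 8).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\widetilde O$ also hides logarithms. The $\sigma$-algebra $\mathcal F_t$ is generated by the learner's random seed and the feedback from the first $t$ rounds.

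## 2 Related Works

**Full-Bandit Feedback.** Here only the maximum is seen. The bound of Gopalan et al. (2014) is exponential in $K$, and submodular methods such as Pasteris et al. (2024) compete with a $(1-1/e)$ fraction of the optimum. Chen et al. (2025) obtain $\widetilde O(\sqrt T)$ regret for minima of exponential variables. Guan (2026) determines minimax rates against the best *single arm*, which is a weaker benchmark than ours.

**Value-Index Feedback.** Wang et al. (2023) prove $\widetilde O(\sqrt T)$ regret for finite supports and deterministic tie-breaking, with a bound that grows with the support sizes. Chen et al. (2025), the closest work to ours, treat continuous outcomes. Cherapanamjeri et al. (2022) estimate bid distributions from winning bids and identities, but do not study the regret of choosing bidders. For cascading bandits, a Bernoulli relative of our problem, Vial et al. (2022) prove the rate $\widetilde\Theta(\sqrt{NT})$. We use their insights that variance-aware bonuses remove the factor $\sqrt K$ and that hard instances have success probabilities of order $1/K$.

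**Semi-Bandit Feedback.** When all selected outcomes are seen, Chen et al. (2016) obtain $\widetilde O(\sqrt{NKT})$ regret by passing optimistic distributions to an offline oracle. We follow this template. Hu and Ghuge (2026) improve the bound to $O(\sqrt{NT}\log^{3/2}(NT))$, and Zhuo and Nagarajan (2026) also prove $\widetilde O(\sqrt{NT})$. These last two results cover a broad class of monotone problems, and both use uncensored samples.

## 3 Formulation

There are $N$ arms, and $2\le K<N$. Arm $i$ has an unknown distribution $D_i$ on $[0,1]$, with distribution function $F_i$ and tail $p_i=1-F_i$. Let $\mathcal S$ be the family of $K$-subsets of $[N]$.

In round $t$ the learner chooses $S_t\in\mathcal S$. Outcomes $X_i(t)\sim D_i$ are drawn independently across arms and rounds. The learner observes $r_t=\max_{i\in S_t}X_i(t)$ and the index $i_t$ attaining it.

For continuous distributions, ties have probability zero. We also allow atoms, provided that ties follow a known fixed priority. After relabeling, the larger index wins. Call $(X_i(t),i)$ the *key* of arm $i$, call its first coordinate its *value*, and order keys lexicographically. The feedback $\omega_t=(r_t,i_t)$ is then the largest selected key.

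With $F_S=\prod_{i\in S}F_i$, the expected reward and the regret are
$$
r^*(S)=\int_0^1\bigl(1-F_S(x)\bigr)\,dx,\qquad
\mathcal R(T)=\mathbb E\sum_{t=1}^T\bigl(r^*(S^*)-r^*(S_t)\bigr),
$$
where $S^*$ maximizes $r^*$ over $\mathcal S$.

As in earlier work, the learner has an offline oracle. Given finitely supported distributions, it returns a set whose expected maximum is within $\gamma\ge0$ of the best. Enumeration gives $\gamma=0$, and any $(1-\gamma)$-approximation algorithm also qualifies.

## 4 Challenges and Resolution

### 4.1 Discretization

When two outcomes share a bin, the loser goes uncounted. `DCK-UCB` bounds the resulting bias through the bi-Lipschitz condition. Balancing that bias against the number of bins produces the exponent $3/4$.

*Our Solution:* We keep the exact observed values, so no artificial ties arise.

### 4.2 Product-Limit Estimation

The classical estimator for censored data is that of Kaplan and Meier (1958). Its standard finite-sample theory assumes independent censoring. In a bandit, an arm's past outcomes affect its future competitors. Zhang et al. (2026) note a similar obstacle in pricing with censored demand.

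*Our Solution:* We complete a censored observation with a later one that falls below the censoring level. This resembles Efron's (1967) redistribution of censored mass. We prove that the completed values are exactly i.i.d. under every policy.

### 4.3 Uniform Confidence Bounds

Confidence bounds that hold for all arms, thresholds and rounds cost logarithmic factors.

*Our Solution:* We allow optimism to fail and bound the expected size of the failure, as in the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9). Our bonus makes the *relative* failure $O(\sqrt{N/T})$ for each arm. Relative errors can be combined across $K$ arms without a factor depending on $K$.

## 5 Algorithm for K-Max Bandits with General Distributions

The following condition of Chen et al. (2025) is not needed by the algorithm. We use it only to state the refined bounds.

**Assumption 1.** For some $L\ge1$, every $i\in[N]$ and all $0\le v<u\le1$ satisfy $(u-v)/L\le F_i(u)-F_i(v)\le L(u-v)$.

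### 5.1 Splicing Censored Observations

Each arm has a list of *slots* $1,2,\dots$. A slot carries a *label* and is either *open* or *closed*. A closed slot represents a sample whose key equals the label. An open slot represents a sample whose key is strictly below the label. Initially all slots are open with label $\top$, a symbol above all keys whose value is $+\infty$.

**The operation $\mathrm{Splice}(i,\omega)$.** Let $k_1<k_2<\cdots$ be the open slots of arm $i$ whose labels exceed $\omega$, and let $u_1,u_2,\dots$ be those labels.

- Give slot $k_1$ the label $\omega$.
- Give slot $k_{j+1}$ the label $u_j$, for every $j\ge1$.
- Close slot $k_1$ if $i$ is the winner recorded in $\omega$.

Only finitely many labels differ from $\top$, so this is a finite operation.

For example, an arm that loses to $0.8$ has the list $(<0.8)$. If it next wins with $0.5$, the list becomes $(=0.5,\ <0.8)$. The second round completes the first sample and records only that the second sample is below $0.8$.

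For $x\in[0,1)$, call a slot *low* if the value of its label is at most $x$, and *high* otherwise.

**Lemma 2.** Suppose $\mathrm{Splice}(i,\omega_t)$ is applied to each $i\in S_t$ after every round $t$. Then at all times:

(a) If slot $k$ is open and $k<k'$, the label of $k$ is at most the label of $k'$.

(b) The number of low slots of arm $i$ equals the number of past rounds $s$ with $i\in S_s$ and $r_s\le x$.

At the start of round $t$, let $n_i^t(x)$ be the position of the last low slot of arm $i$, or $0$ if there is none. Let $a_i^t(x,n)$ be the number of high slots among its first $n$.

**Lemma 3 (Exact coupling).** For every policy there is a probability space carrying independent variables $Z_{i,k}\sim D_i$ ($i\in[N]$, $k\ge1$) and a process $(S_t,\omega_t)_{t\le T}$ with the law of the true interaction, such that almost surely, for all $t,i,x$ and all $k\le n_i^t(x)$,
$$
\text{slot $k$ of arm $i$ is high at the start of round $t$}\iff Z_{i,k}>x.
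$$

This extends the usual reward-stack model of bandits (Lattimore and Szepesvári, 2020, Section 4.6) to censored feedback. Regret depends only on the law of the actions, so we analyze the algorithm on this space.

### 5.2 `Splice-UCB`

Put $m=T/N$ and $h(j)=j+(mj)^{1/4}$. For $x\in[0,1)$, define
$$
\bar p_i^t(x)=\min\left\{1,\ \min_{1\le n\le n_i^t(x)}\frac{h\bigl(a_i^t(x,n)+1\bigr)}{n}\right\},\tag{1}
$$
where an empty minimum is $+\infty$.

As $x$ grows, $n_i^t(x)$ cannot decrease and $a_i^t(x,n)$ cannot increase. Both are right-continuous and change only at past rewards. Hence $\bar p_i^t$ is the tail of a distribution $\bar D_i^t$ on $\{0,1,r_1,\dots,r_{t-1}\}$.

> **Algorithm 1: `Splice-UCB`.** For $t=1,\dots,T$:
> 1. Compute $\bar D_1^t,\dots,\bar D_N^t$ from (1).
> 2. Run the oracle on these distributions to obtain $S_t$.
> 3. Play $S_t$ and observe $\omega_t=(r_t,i_t)$.
> 4. Apply $\mathrm{Splice}(i,\omega_t)$ to every $i\in S_t$.

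Each round uses one oracle call and $\mathrm{poly}(N,t)$ further operations. For constant $K$, as in the formulation of Chen et al. (2025), enumeration makes the whole algorithm polynomial-time. For growing $K$ we claim only oracle efficiency.

### 5.3 Errors of the Optimistic Estimators

Let $\bar F_S^t=\prod_{i\in S}(1-\bar p_i^t)$. At threshold $x$, the total underestimation of the best action and the total overestimation of the played actions are
$$
\mathsf{Under}(x)=\sum_{t=1}^T\mathbb E\bigl[\bar F^t_{S^*}(x)-F_{S^*}(x)\bigr],\qquad
\mathsf{Over}(x)=\sum_{t=1}^T\mathbb E\bigl[F_{S_t}(x)-\bar F^t_{S_t}(x)\bigr].
$$
We bound both in terms of the weight
$$
W(x)=\max_{S\in\mathcal S}\prod_{i\in S}\bigl(1-p_i(x)/2\bigr)\in(0,1].
$$

**Lemma 4.** If $m\ge76^2$, then $\mathsf{Under}(x)\le76\,W(x)\sqrt{NT}$.

**Lemma 5.** If $m\ge1$, then
$$
\mathsf{Over}(x)\le52\,W(x)^{1/4}\sqrt{NT}+2Nm^{1/4}\log K\cdot\mathbf 1\bigl[W(x)\ge m^{-2/3}\bigr].
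$$

### 5.4 Regret Analysis and Discussion

**Theorem 6.** With an exact oracle, `Splice-UCB` satisfies the following for every $T$.

(a) For arbitrary distributions on $[0,1]$,
$$
\mathcal R(T)\le129\sqrt{NT}+N\log^2K.
$$

(b) If $p_i(x)\ge(1-x)/L$ for all $i$ and $x$, and in particular under Assumption 1, then also
$$
\mathcal R(T)\le\frac LK\Bigl(1032\sqrt{NT}+4N\log^3K\Bigr).
$$

An oracle with error $\gamma$ adds at most $\gamma T$ to either bound.

**Theorem 7.** There is an absolute constant $c>0$ with the following property. Let $L\ge2$, $N\ge2K$ and $T\ge N$. For every policy, even one with semi-bandit feedback, some instance satisfying Assumption 1 has
$$
\mathcal R(T)\ge c\min\{1,L/K\}\sqrt{NT}.
$$

Therefore, for $N\ge2K$ and $T\ge N\max\{1,\log^6K\}$, the minimax regret under Assumption 1 is $\Theta(\min\{1,L/K\}\sqrt{NT})$ for every $L\ge2$. Without the assumption it is $\Theta(\sqrt{NT})$.

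**Comparison to Prior Works.** Theorem 6 lowers the exponent of $T$ in the main theorem of Chen et al. (2025) from $3/4$ to $1/2$. It also removes their regularity assumption and their polynomial growth in $K$. Unlike the bound of Wang et al. (2023), it does not depend on support sizes.

A semi-bandit learner can compute $\omega_t$, so part (a) also applies to the $K$-Max problem of Hu and Ghuge (2026). It removes their factor $\log^{3/2}(NT)$ once $T\ge N\log^4K$. For shorter horizons, combining (a) with $\mathcal R(T)\le T$ still gives $O(\sqrt{NT}\log K)$.

**Discussion on the regret order.** The two theorems show that seeing the losing outcomes improves the minimax rate by at most a constant. The factor $L/K$ arises because Assumption 1 forces the expected maximum of any $K$ arms to lie within $L/K$ of $1$. For fixed $L$, larger actions therefore make the problem easier.

## 6 Performance under Full-Bandit Feedback

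Suppose now that only $r_t$ is observed. Splicing is unavailable, but $\log F_S(x)$ is still linear in the indicator vector of $S$. We use this within the least-squares framework of Russo and Van Roy (2013).

Let $\mathcal X=\{0,\frac1T,\dots,\frac{T-1}T\}$ and $\mathcal G=\{\frac1{NT},\frac2{NT},\dots,1\}^N$. For $g\in\mathcal G$, write $g(S)=\prod_{i\in S}g_i$. Put $\beta=2+\log\bigl(T^2(NT)^N\bigr)$, and define
$$
\mathcal L_t^x(g)=\sum_{s<t}\bigl(g(S_s)-\mathbf 1[r_s\le x]\bigr)^2,\qquad
\mathcal C_t^x=\Bigl\{g\in\mathcal G:\mathcal L_t^x(g)\le\min_{\mathcal G}\mathcal L_t^x+\beta\Bigr\}.
$$

> **Algorithm 2.** In round $t$, play $S_t\in\arg\min_{S\in\mathcal S}\sum_{x\in\mathcal X}\min_{g\in\mathcal C_t^x}g(S)$.

**Theorem 8.** Under full-bandit feedback:

(a) Algorithm 2 has regret $O(N\sqrt T\log(NT))$ for arbitrary distributions on $[0,1]$.

(b) If $L\ge2$, $N\ge2K$ and $T\ge NK$, every policy has regret $\Omega(\min\{1,L/K\}\sqrt{NKT})$ on some instance satisfying Assumption 1.

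Taking $L=K$ shows that (a) is tight up to its logarithm when $K=\lfloor N/2\rfloor$. Algorithm 2 is not computationally efficient.

## 7 Conclusion and Future Work

We determined the minimax regret of continuous $K$-Max bandits with value-index feedback up to absolute constants, with and without the bi-Lipschitz assumption. We do not know whether the additive terms in Theorem 6 can be removed, and our lower bounds do not cover $K>N/2$. Under full-bandit feedback, a gap of order $\sqrt{N/K}\log(NT)$ remains between the bounds.

## References

- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Chen, W., Hu, W., Li, F., Li, J., Liu, Y. and Lu, P. (2016). Combinatorial multi-armed bandit with general reward functions. NeurIPS.
- Chen, Y., Wang, S., Huang, L. and Chen, W. (2025). On the sublinear regret of continuous K-Max bandits. arXiv:2502.13467; UAI 2026.
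- Cherapanamjeri, Y., Daskalakis, C., Ilyas, A. and Zampetakis, M. (2022). Estimation of standard auction models. EC.
- Efron, B. (1967). The two sample problem with censored data. Fifth Berkeley Symposium.
- Gopalan, A., Mannor, S. and Mansour, Y. (2014). Thompson sampling for complex online problems. ICML.
- Guan, Y. (2026). Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248.
- Hu, T. and Ghuge, R. (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. JASA.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Liu, X., Zuo, J., Wang, S., Lui, J. C. S., Hajiesmaili, M., Wierman, A. and Chen, W. (2023). Contextual combinatorial bandits with probabilistically triggered arms. ICML.
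- Pasteris, S., Rumi, A., Vitale, F. and Cesa-Bianchi, N. (2024). Sum-max submodular bandits. AISTATS.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Vial, D., Sanghavi, S., Shakkottai, S. and Srikant, R. (2022). Minimax regret for cascading bandits. NeurIPS.
- Wang, Y., Chen, W. and Vojnović, M. (2023). Combinatorial bandits for maximum value reward function under max value-index feedback. arXiv:2305.16074.
- Zhang, M., Wang, Y. and Luo, H. (2026). Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949.
- Zhuo, Z. and Nagarajan, V. (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

## Appendix A. Omitted Proofs in Section 5

### A.1 Structure of the Lists

*Proof of Lemma 2.* Part (a) holds initially. Suppose it holds before a splice. Then $\omega<u_1\le u_2\le\cdots$, so no label increases. Take $k<k'$ with $k$ open after the splice.

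If $k'$ is not one of the $k_j$, its label is unchanged and the inequality persists. If $k'=k_j$, its new label is at least $\omega$. In that case either $k$ has label at most $\omega$, or $k=k_l$ for some $l<j$. The inequality holds in both cases.

For (b), a splice adds exactly one copy of $\omega$ to the multiset of labels other than $\top$. ∎

### A.2 The Coupling

*Proof of Lemma 3.* Draw the $Z_{i,k}$ independently of each other and of the learner's seed. Let $\zeta_{i,k}=(Z_{i,k},i)$, let $\nu_i$ be its law, and let $G_i(u)=\nu_i(\{\zeta:\zeta<u\})$. We generate the feedback from these variables while maintaining the following property.

> $(\mathrm H_t)$ Given $\mathcal F_{t-1}$, the $\zeta_{i,k}$ are independent. For a closed slot, $\zeta_{i,k}$ equals the label. For an open slot with label $u$, we have $G_i(u)>0$, and $\zeta_{i,k}$ has law $\nu_i$ conditioned on being below $u$.

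Property $(\mathrm H_1)$ is immediate. Assume $(\mathrm H_t)$ and condition on $\mathcal F_{t-1}$, which determines $S_t$.

**Step 1: generating the feedback.** Fix $i\in S_t$. List all its open slots as $o_1<o_2<\cdots$. By Lemma 2(a), their labels satisfy $v_1\le v_2\le\cdots$, and they equal $\top$ eventually. Let $v_0$ be a symbol below all keys. The intervals $J_j=[v_{j-1},v_j)$ partition the keys, and finitely many are nonempty.

Define $\chi_i=\zeta_{i,o_j}$, where $j$ is the largest index with $\zeta_{i,o_j}\in J_j$. The index $j=1$ always qualifies. Since $\zeta_{i,o_l}<v_l$ for every $l$, for measurable $B\subseteq J_j$ and for $\omega\in J_j$ we have
$$
\{\chi_i\in B\}=\{\zeta_{i,o_j}\in B\}\cap\bigcap_{l>j}\{\zeta_{i,o_l}<v_{l-1}\},\tag{2}
$$
$$
\{\chi_i<\omega\}=\{\zeta_{i,o_j}<\omega\}\cap\bigcap_{l>j}\{\zeta_{i,o_l}<v_{l-1}\}.\tag{3}
$$
By $(\mathrm H_t)$, the conditional probability of (2) telescopes:
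$$
\frac{\nu_i(B)}{G_i(v_j)}\prod_{l>j}\frac{G_i(v_{l-1})}{G_i(v_l)}=\nu_i(B).
$$
Thus, given $\mathcal F_{t-1}$, the $\chi_i$ for $i\in S_t$ are independent with laws $\nu_i$. The feedback $\omega_t=\max_{i\in S_t}\chi_i$ therefore has the correct conditional law.

**Step 2: conditioning on the feedback.** The event $\omega_t=\omega$ says that $\chi_i=\omega$ for the winner and $\chi_i<\omega$ for each loser. For each of these arms, $\omega\in J_j$ means that $o_j$ is its first open slot with label above $\omega$. By (2) and (3), the event consists exactly of two requirements:

- The variable in the slot that Splice closes equals $\omega$.
- The variable in every other slot that Splice relabels is below its new label.

Split into the finitely many cases for which slot is closed. In each case, the variable in that slot is independent of all the others. For each of its values $\omega$, the second requirement restricts the others to a product set, and this set has positive probability for almost every realized $\omega_t$.

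By Fubini's theorem, the other variables remain independent given $\omega_t$, each with its previous law conditioned on its own constraint. New labels do not exceed old ones, so $(\mathrm H_{t+1})$ holds. By induction, $(S_t,\omega_t)_{t\le T}$ has the law of the true interaction.

**Step 3: reading the prefix.** Almost surely, in every round, each $\zeta_{i,k}$ is at most its label, with equality if the slot is closed. Let $k\le n_i^t(x)$. If slot $k$ is low, then $Z_{i,k}\le x$. If it is high, it precedes the low slot $n_i^t(x)$, so it is closed by Lemma 2(a). Hence $Z_{i,k}>x$. ∎

### A.3 Two Estimates for Bernoulli Sequences

In this subsection $m\ge1$, the variables $\xi_1,\xi_2,\dots$ are i.i.d. Bernoulli$(p)$, and $A_n=\sum_{k\le n}\xi_k$. For $p>0$, let $\tau_j$ be the position of the $j$-th one.

Take standard exponential variables $E_k$, independent of each other and of $\xi$, and put $\Gamma_j=p\sum_{k\le\tau_j}E_k$. A geometric sum of exponentials is exponential, so $\Gamma_j\sim\mathrm{Gamma}(j,1)$. Also $\mathbb E[\Gamma_j\mid\xi]=p\tau_j$. Jensen's inequality gives
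$$
\mathbb E\,\varphi(p\tau_j)\le\mathbb E\,\varphi(\Gamma_j)\quad\text{for every convex }\varphi:(0,\infty)\to[0,\infty).\tag{4}
$$

**Lemma 9.** There is a function $V\in[0,1]$ of $\xi$ such that $\mathbb EV\le38/\sqrt m$ and $h(A_n+1)/n\ge p(1-V)$ for all $n\ge1$.

*Proof.* If $p=0$, take $V=0$. Otherwise let $V=\sup_{j\ge1}\bigl(1-h(j)/(p\tau_j)\bigr)_+$. The second claim follows from $\tau_{A_n+1}>n$.

The process $Y_j=p\tau_j-j$ is a centered random walk. Since $h(j)\ge j$,
$$
V\le\sup_{j\ge1}\frac{\bigl(Y_j-(mj)^{1/4}\bigr)_+}{j}.
$$
By (4), $\mathbb EY_J^2\le J$ and $\mathbb EY_J^4\le3J^2+6J$.

Consider a block $s\le j<2s$ with $s\in\{1,2,4,\dots\}$. Put $J=2s-1$ and $b=(ms)^{1/4}$. By Doob's maximal inequality, the expected supremum over the block is at most
$$
\frac1s\int_b^\infty\min\Bigl\{\frac J{y^2},\frac{3J^2+6J}{y^4}\Bigr\}dy
\le\min\Bigl\{\frac2b,\frac{4s}{b^3}\Bigr\}
=\frac{\min\{2(m/s)^{1/4},\,4(s/m)^{1/4}\}}{\sqrt m}.
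$$
Use the first bound for $s>m$ and the second for $s\le m$. The two geometric series sum to at most $6/\bigl((1-2^{-1/4})\sqrt m\bigr)\le38/\sqrt m$. ∎

**Lemma 10.** Let $m^{-1/2}\le\epsilon\le1$, and define
$$
g_n=\Bigl(\min\bigl\{1,\,h(A_{n-1}+1)/n\bigr\}-p-\epsilon\max\{p,1/K\}\Bigr)_+.
$$
Then $1+\sum_{n\ge1}\mathbb Eg_n\le50(m/\epsilon)^{1/3}+2m^{1/4}\log K$.

*Proof.* **Terms with $A_{n-1}=0$.** These vanish for $n>h(1)K/\epsilon$. Their sum is at most
$$
\int_0^{h(1)K/\epsilon}\min\{1,h(1)/s\}\,ds=h(1)\Bigl(1+\log\frac K\epsilon\Bigr)\le2m^{1/4}\log K+6(m/\epsilon)^{1/3}.
$$
Here we used $h(1)\le2m^{1/4}$ and $1+\log(1/\epsilon)\le3\epsilon^{-1/3}$.

**Terms with $A_{n-1}\ge1$.** These occur only if $p>0$. Since $\xi_n$ is independent of $A_{n-1}$, multiplying the $n$-th term by $\xi_n/p$ preserves its expectation. Their expected sum is therefore
$$
\frac1p\sum_{j\ge2}\mathbb Eg_{\tau_j}
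\le\sum_{j\ge2}\mathbb E\Bigl(\frac{h(j)}{p\tau_j}-1-\epsilon\Bigr)_+
\le\sum_{j\ge2}\mathbb E\Bigl(\frac{h(j)}{\Gamma_j}-1-\epsilon\Bigr)_+,
$$
where the last step is (4). The Gamma density gives $\mathbb E[\psi(\Gamma_{k+1})/\Gamma_{k+1}]=\mathbb E[\psi(\Gamma_k)]/k$ for every $\psi\ge0$. So the last sum equals
$$
\sum_{k\ge1}\frac1k\,\mathbb E\bigl(h(k+1)-(1+\epsilon)\Gamma_k\bigr)_+.
$$
Because $h(k+1)\le k+3(mk)^{1/4}$ and $\epsilon\le1$,
$$
\bigl(h(k+1)-(1+\epsilon)\Gamma_k\bigr)_+\le\bigl(3(mk)^{1/4}-\epsilon k/2\bigr)_++2\bigl(k-\Gamma_k-\epsilon k/4\bigr)_+.
$$
The first part contributes at most
$$
\int_0^\infty\bigl(3m^{1/4}s^{-3/4}-\epsilon/2\bigr)_+ds=9(6m/\epsilon)^{1/3}\le17(m/\epsilon)^{1/3}.
$$

For the second part, $\mathbb Ee^{\lambda(k-\Gamma_k)}=\bigl(e^\lambda/(1+\lambda)\bigr)^k\le e^{k\lambda^2/2}$ for $\lambda\ge0$. Hence $\mathbb P(k-\Gamma_k\ge y)\le e^{-y^2/(2k)}$ for $y\ge0$. Integrating over $y\ge\epsilon k/4$ gives
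$$
\mathbb E(k-\Gamma_k-\epsilon k/4)_+\le\sqrt{\pi k/2}\;e^{-\epsilon^2k/32}.
$$
The second part thus contributes at most
$$
\int_0^\infty\sqrt{2\pi/s}\;e^{-\epsilon^2s/32}\,ds=\frac{8\pi}\epsilon\le26(m/\epsilon)^{1/3},
$$
using $\epsilon\ge m^{-1/2}$. Finally, $1\le(m/\epsilon)^{1/3}$, and $6+17+26+1=50$. ∎

### A.4 Bounding the Underestimation

In this subsection and the next, fix $x$ and drop it from the notation. For arm $i$, apply Section A.3 to $\xi_k=\mathbf 1[Z_{i,k}>x]$ with $p=p_i$. By Lemma 3, $a_i^t(n)=A_n$ for all $n\le n_i^t$.

For a fixed set $S$, let $M_S$ be a sum of independent Bernoulli$(p_i)$ variables over $i\in S$. Then $\mathbb E2^{-M_S}=\prod_{i\in S}(1-p_i/2)\le W$. In particular,
$$
F_S=\mathbb P(M_S=0)\le W,\qquad\mathbb P(M_S\le1)\le2W.\tag{5}
$$

*Proof of Lemma 4.* Let $\eta=38/\sqrt m\le1/2$. Lemma 9 gives variables $V_i$ with $\mathbb EV_i\le\eta$ and $\bar p_i^t\ge p_i(1-V_i)$ for all $t$. Each $V_i$ depends only on $(Z_{i,k})_k$, so the $V_i$ are independent. Therefore
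$$
\mathbb E\bar F_{S^*}^t\le\prod_{i\in S^*}(1-p_i+\eta p_i)=\mathbb E\,\eta^{M_{S^*}}.
$$
For integers $k\ge1$ we have $\eta^k\le2\eta\,2^{-k}$. Hence $\mathbb E\bar F_{S^*}^t-F_{S^*}\le2\eta W$. Summing over $t$ gives $2\eta WT=76W\sqrt{NT}$. ∎

### A.5 Bounding the Overestimation

*Proof of Lemma 5.* If $W<m^{-2/3}$, then (5) gives $\mathsf{Over}\le WT\le W^{1/4}\sqrt{NT}$. Otherwise set $\epsilon=m^{-1/2}W^{-3/4}$, which lies in $[m^{-1/2},1]$.

For arms with $F_i>0$, define
$$
e_i^t=\frac{(\bar p_i^t-p_i)_+}{F_i}\in[0,1],\qquad c_i=\epsilon\Bigl(\frac{p_i}{F_i}+\frac1K\Bigr),\qquad d_i^t=(e_i^t-c_i)_+.
$$
Put $d_i^t=0$ when $F_i=0$.

Suppose $F_S>0$. For $i\in S$ we have $1-\bar p_i^t\ge F_i(1-e_i^t)$. Moreover $F_S\sum_{i\in S}p_i/F_i=\mathbb P(M_S=1)$, so $F_S\sum_{i\in S}c_i=\epsilon\,\mathbb P(M_S\le1)$. With (5), this gives
$$
F_S-\bar F_S^t\le F_S\sum_{i\in S}e_i^t\le2\epsilon W+F_S\sum_{i\in S}d_i^t.
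$$
The bound between the outer expressions also holds when $F_S=0$.

The variables $S_t$ and $d_i^t$ are $\mathcal F_{t-1}$-measurable, and $\mathbb P(r_t\le x\mid\mathcal F_{t-1})=F_{S_t}$. We replace this probability by its indicator, as is done for triggered arms by Liu et al. (2023):
$$
\mathsf{Over}\le2\epsilon WT+\sum_{i=1}^N\mathbb E\sum_{t:\ i\in S_t,\ r_t\le x}d_i^t.\tag{6}
$$

Fix $i$ with $F_i>0$. By Lemma 2(b), the rounds in the inner sum begin with $0,1,2,\dots$ low slots, in that order. The first of them contributes at most $1$.

In a round that begins with $b\ge1$ low slots, Lemma 3 shows that $n=n_i^t$ is the position of the $b$-th zero of $\xi$. These positions are distinct for different rounds, and each satisfies $A_n=A_{n-1}$. Also,
$$
F_ic_i=\epsilon(p_i+F_i/K)\ge\epsilon\max\{p_i,1/K\}.
$$
Using this $n$ in (1) therefore gives $F_id_i^t\le g_n$. Since $\xi_n$ is independent of $g_n$,
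$$
\mathbb E\sum_{t:\ i\in S_t,\ r_t\le x}d_i^t\le1+\sum_{n\ge1}\frac{\mathbb E[(1-\xi_n)g_n]}{F_i}=1+\sum_{n\ge1}\mathbb Eg_n.
$$
Insert Lemma 10 into (6). Our choice of $\epsilon$ gives $\epsilon WT=N(m/\epsilon)^{1/3}=W^{1/4}\sqrt{NT}$, which proves the lemma. ∎

### A.6 Proof of Theorem 6

Under the hypothesis of (b),
$$
W(x)\le e^{-K(1-x)/(2L)}.\tag{7}
$$
If $m<76^2$, then (5) gives $\mathcal R(T)\le T\int_0^1W\le76\sqrt{NT}\int_0^1W$. The integral is at most $1$, and at most $2L/K$ under (7), so both claims hold.

Now assume $m\ge76^2$. The oracle guarantees $\int_0^1\bar F_{S_t}^t\le\int_0^1\bar F_{S^*}^t+\gamma$. Therefore
$$
r^*(S^*)-r^*(S_t)\le\gamma+\int_0^1(F_{S_t}-\bar F_{S_t}^t)+\int_0^1(\bar F_{S^*}^t-F_{S^*}).
$$
Sum over $t$ and take expectations. Fubini's theorem and Lemmas 4 and 5 give
$$
\mathcal R(T)\le\gamma T+128\sqrt{NT}\int_0^1W^{1/4}+2Nm^{1/4}\log K\int_0^1\mathbf 1[W\ge m^{-2/3}].
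$$

For (a), bound both integrals by $1$ and use $2m^{1/4}\log K\le\sqrt m+\log^2K$.

For (b), inequality (7) bounds the first integral by $8L/K$. It bounds the second by $\frac{4L}{3K}\log m\le\frac{6L}Km^{1/12}$. Young's inequality gives $12m^{1/3}\log K\le8\sqrt m+4\log^3K$, and the claim follows. ∎

## Appendix B. Omitted Proofs in Section 6

We prove Theorem 8(a). Part (b) is proved in Appendix C.

### B.1 Concentration

For $x\in\mathcal X$, round each $F_i(x)$ up to the grid to obtain $f^x\in\mathcal G$. Then $|f^x(S)-F_S(x)|\le1/T$ for every $S$. Fix $g\in\mathcal G$ and put $\Delta_s=g(S_s)-f^x(S_s)$. Expanding the squares gives
$$
\mathcal L_t^x(g)-\mathcal L_t^x(f^x)\ge\sum_{s<t}\Delta_s^2-2\sum_{s<t}\Delta_s\bigl(\mathbf 1[r_s\le x]-F_{S_s}(x)\bigr)-2.
$$
By Hoeffding's lemma,
$$
\exp\Bigl(\sum_{s<t}\bigl[2\Delta_s(\mathbf 1[r_s\le x]-F_{S_s}(x))-\Delta_s^2/2\bigr]\Bigr)
$$
is a supermartingale. Apply Ville's inequality and a union bound over $(x,g)$. With probability at least $1-1/T$, for all $x,g,t$,
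$$
\mathcal L_t^x(g)-\mathcal L_t^x(f^x)\ge\tfrac12\sum_{s<t}\Delta_s^2-\beta.
$$
We work on this event. It implies that $f^x\in\mathcal C_t^x$, and that $\sum_{s<t}\Delta_s^2\le4\beta$ for every $g\in\mathcal C_t^x$.

Let $g_t^x$ minimize $g(S_t)$ over $\mathcal C_t^x$. Since $F_S$ is monotone, $\frac1T\sum_xf^x(S)$ is within $2/T$ of $1-r^*(S)$. The choice of $S_t$ then gives
$$
r^*(S^*)-r^*(S_t)\le\frac4T+\frac1T\sum_{x\in\mathcal X}\bigl(f^x(S_t)-g_t^x(S_t)\bigr).\tag{8}
$$

### B.2 Counting Large Errors

Fix $x$ and drop it from the notation. For $\epsilon\in[1/T,1]$, call round $t$ *bad* if $f(S_t)-g_t(S_t)>\epsilon$. Assign the bad rounds, in order, to $\lceil16\beta/\epsilon^2\rceil$ buckets. Put round $t$ in a bucket whose current members $s$ satisfy
$$
\sum_s\bigl(g_t(S_s)-f(S_s)\bigr)^2\le\epsilon^2/4.
$$
Such a bucket exists, because the sum over all earlier rounds is at most $4\beta$.

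Define $v_s=f(S_s)\mathbf 1_{S_s}\in\mathbb R^N$ and $\theta_t=(\log(f_i/g_{t,i}))_{i\in[N]}$. Then $\|\theta_t\|\le R:=\sqrt N\log(NT)$, and
$$
\langle v_s,\theta_t\rangle=f(S_s)\log\frac{f(S_s)}{g_t(S_s)}.
$$
In particular, $\langle v_t,\theta_t\rangle\ge f(S_t)-g_t(S_t)>\epsilon$.

Each earlier member $s$ of the bucket is bad, so $f(S_s)>\epsilon$ and hence $g_t(S_s)/f(S_s)\ge1/2$. Since $|\log y|\le2|y-1|$ for $y\ge1/2$, these members satisfy $\sum_s\langle v_s,\theta_t\rangle^2\le\epsilon^2$.

Let $\Sigma=(\epsilon/R)^2I+\sum_sv_sv_s^\top$, summed over the same members. Then $\theta_t^\top\Sigma\theta_t\le2\epsilon^2$, and Cauchy–Schwarz gives $v_t^\top\Sigma^{-1}v_t\ge1/2$. Adding $t$ to the bucket thus multiplies $\det\Sigma$ by at least $3/2$.

Since $\|v_s\|^2\le N$, we always have $\det\Sigma\le(\operatorname{tr}\Sigma/N)^N\le((\epsilon/R)^2+T)^N$. Each bucket therefore holds at most
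$$
d=\frac{N\log(1+T^3R^2)}{\log(3/2)}=O(N\log(NT))
$$
rounds. So there are at most $17\beta d/\epsilon^2$ bad rounds, and
$$
\sum_t\bigl(f(S_t)-g_t(S_t)\bigr)\le1+\int_{1/T}^1\min\{T,17\beta d/\epsilon^2\}\,d\epsilon\le1+2\sqrt{17\beta dT}.
$$
Combining this with (8) and the failure probability gives $\mathcal R(T)\le6+2\sqrt{17\beta dT}=O(N\sqrt T\log(NT))$. ∎

## Appendix C. Regret Lower Bounds

We prove Theorems 7 and 8(b) by the standard change-of-measure method.

**Instances.** Let $\lambda=\min\{K,L\}\ge2$, $q=1/(2K)$ and $x_0=1-\lambda q\ge1/2$. For $\delta\in(0,1/2]$, put $q'=(1+\delta)q$.

An *ordinary* arm has mass $q$ spread uniformly on $(x_0,1]$ and its remaining mass spread uniformly on $[0,x_0]$. A *good* arm has $q'$ in place of $q$. Call their distribution functions $F_0$ and $F_1$, so that $F_1\le F_0$.

Both densities lie in $[1/\lambda,3/4]$ above $x_0$ and in $[3/4,2]$ below it. Assumption 1 therefore holds.

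For $x\ge x_0$, any $K-1$ arms are all at most $x$ with probability at least $1-Kq'\ge1/4$. Replacing an ordinary arm by a good one thus raises the expected reward by at least
$$
\frac14\int_{x_0}^1q\delta\,\frac{1-x}{1-x_0}\,dx=\frac{\lambda\delta}{32K^2}.\tag{9}
$$

**Information per round.** Fix the types of all arms except $i$, and fix an action $S\ni i$. Let $P$ and $Q$ be the laws of the feedback when $i$ is ordinary and good, respectively. We bound $\mathrm{KL}(P\|Q)$ by a number $\kappa$, using $\mathrm{KL}\le\chi^2$.

Under semi-bandit feedback,
$$
\mathrm{KL}(P\|Q)\le\frac{(q'-q)^2}{q'(1-q')}\le\frac{\delta^2}K=:\kappa.
$$

Under full-bandit feedback, let $\rho_0$ and $\rho_1$ be the derivatives of $\log F_0$ and $\log F_1$. We have $1-\delta/K\le F_1/F_0\le1$ on $(0,1]$. Below $x_0$, $\rho_1=\rho_0$. Above it, $\rho_1/\rho_0=(1+\delta)F_0/F_1\in[1,1+2\delta]$.

Under $P$, the maximum has density $F_S\,\sigma$, where $\sigma\ge K\rho_0$ is the sum of the logarithmic derivatives of the $K$ arms. Hence
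$$
\ell:=\frac{dQ}{dP}=\frac{F_1}{F_0}\Bigl(1+\frac{\rho_1-\rho_0}{\sigma}\Bigr)\in\Bigl[1-\frac\delta K,\ 1+\frac{2\delta}K\Bigr].
$$
It follows that $\mathrm{KL}(P\|Q)\le\mathbb E_P[(\ell-1)^2/\ell]\le6\delta^2/K^2=:\kappa$.

Choose $\delta=\frac1{20}\sqrt{N/T}$ in the first case and $\delta=\frac1{48}\sqrt{NK/T}$ in the second. In both cases $\delta\le1/2$ and $\kappa\le N/(384KT)$.

**Averaging.** Make each arm good independently with probability $\pi=K/(2N)\le1/4$. Let $G$ be the set of good arms, and let $T_i$ count the rounds with $i\in S_t$.

Put $\mu_i=\mathbb E[T_i\mid i\notin G]$. Since $\mu_i\le\mathbb ET_i/(1-\pi)$, we have $\sum_i\mu_i\le\frac43KT$. Apply the chain rule for relative entropy and Pinsker's inequality conditionally on the other arms' types, and then apply Jensen's inequality. This gives
$$
\mathbb E[T_i\mid i\in G]\le\mu_i+T\sqrt{\kappa\mu_i/2}.
$$
By Cauchy–Schwarz,
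$$
\mathbb E\sum_t|S_t\cap G|=\pi\sum_i\mathbb E[T_i\mid i\in G]
\le\frac{KT}3+\frac{KT}2\sqrt{\frac{2\kappa KT}{3N}}\le\Bigl(\frac13+\frac1{48}\Bigr)KT.
$$

An optimal action contains $\min\{K,|G|\}$ good arms. The variable $|G|$ has mean $K/2$ and variance at most $K/2$, and $(|G|-K)_+\le(|G|-K/2)^2/(2K)$. Therefore
$$
\mathbb E\min\{K,|G|\}\ge\frac K2-\frac14\ge\frac{3K}8.
$$
Summed over all rounds, the learner's actions thus contain at least $KT/48$ fewer good arms than an optimal action, in expectation. By (9), the regret averaged over $G$ is at least
$$
\frac{\lambda\delta}{32K^2}\cdot\frac{KT}{48}=\min\{1,L/K\}\,\frac{\delta T}{1536}.
$$
Some fixed $G$ attains at least this average. The two choices of $\delta$ give Theorems 7 and 8(b). ∎
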